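# The sharp cost of black-box classical surrogates at small error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical surrogate reproduces a trained quantum learning model on all inputs, so that predictions no longer need quantum hardware. For re-uploading models with $d$ features and $L$ layers, Schreiber, Eisert and Meyer construct one by sampling a grid of $T=(2L+1)^d$ inputs, with a budget quadratic in $T$. We show that at small error their protocol needs far fewer shots, and that no protocol which queries classical inputs and reads the measured output improves even its leading constant. This covers adaptive queries and arbitrary post-processing. For uniform error $\epsilon$ and failure probability $\delta\le1/2$, the worst-case cost is $Tq_\delta^2/\epsilon^2$, where $q_\delta$ is a quantile of the supremum of a Gaussian Fourier series. The relative correction is $O(\sqrt{12^d\epsilon})$, uniformly in $L$ and $\delta$. It is $O(\sqrt\epsilon)$ in every dimension if the frequencies are prescribed but the depth is free. For large $T$ we find $q_\delta^2\sim2\log(T/\delta)+d\log d$, which determines the overhead of surrogation over inference. The proof also shows that, under Gaussian noise, grid sampling is exactly minimax among adaptive designs for every translation-invariant norm.

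---

Variational quantum learning models depend on quantum hardware for every prediction they make. Schreiber, Eisert and Meyer [1] proposed to remove this dependence by converting a trained model into a *classical surrogate*, a classical function close to it on every input. Re-uploading models [2] are finite Fourier series [3], so a surrogate can be obtained by measuring the model on a grid and taking a discrete Fourier transform.

The cost of this conversion has prompted many alternatives. These use random subsets of frequencies [4], replace the grid by the training data [5], or restrict attention to a local patch [6]. On the negative side, there are computational obstructions to surrogates for general circuits [7] and sample lower bounds for average prediction error [8]. For one feature, polylogarithmically many shots per grid point are known to suffice [9]. These works leave open how much could be gained, for the uniform guarantee of Ref. [1], by better sampling points, adaptivity or nonlinear estimation.

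In this work, we show that the worst-case gain vanishes as the error becomes small. We determine the optimal number of shots, including its constant, and find that the grid protocol attains it without modification.

Equispaced designs are known to be optimal for criteria such as mean squared error and pointwise variance [10], also in the context of parametrized circuits [11]. A surrogate is judged by a probability that involves all inputs at once. For a related confidence-band criterion, Kuriki and Wynn solved the design problem with three basis functions [12]. Sharp supremum-norm constants are also known asymptotically for Hölder classes [13]. Our lower bound treats the success probability directly, for any number of frequencies and finitely many adaptive shots.

***Black-box surrogation.*** We consider models
$$f(x)=\langle0|U^\dagger(x)MU(x)|0\rangle,\qquad U(x)=W^{(L)}S(x)\cdots W^{(1)}S(x)W^{(0)},$$
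with $x\in[0,2\pi)^d$ and $\|M\|_\infty\le1$. The encoding $S(x)=\bigotimes_{i=1}^dR_X(x_i)$ acts on $d$ data qubits, while the blocks $W^{(l)}$ may also act on ancillas. The frequencies of $f$ lie in $\Omega=\{-L,\dots,L\}^d$. We write $\mathcal F_L$ for the class of these models. The larger class $\mathcal F_\Omega$ contains the models of any depth whose output has frequencies only in $\Omega$.

**Definition 1 (Surrogation cost).** *A protocol with $N$ shots chooses inputs $x_1,\dots,x_N$ and receives one measurement outcome of $M$ for each. Every input may depend on earlier outcomes and on private randomness. The protocol then returns an arbitrary function $\hat f$. For a class $\mathcal F$, the cost $N_{\rm opt}$ is the least $N$ for which some protocol achieves*
$$\mathbb P\big[\|\hat f-f\|\le\epsilon\big]\ge1-\delta\quad\text{for every model in }\mathcal F.$$
*The norm is the supremum norm unless stated otherwise.*

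The protocol knows the class and has unlimited computing power, but it is not told the trained parameters.

The *grid protocol* of Ref. [1] uses the product grid $\mathcal Z$ with $2L+1$ equispaced points per feature, so $|\mathcal Z|=T$. It takes equally many shots at each point and fits a Fourier series to the sample means by least squares. Let $N_{\rm grid}$ be the least total number of shots with which it meets Definition 1. The budget given in Ref. [1] is $2T\epsilon^{-2}(T\log2+\log\frac1\delta)$.

***The cost of a surrogate.*** Let $\mathcal G$ be the space of real Fourier series with frequencies in $\Omega$, with inner product
$$\langle g,h\rangle=|\Omega|\int g(x)h(x)\frac{\mathrm dx}{(2\pi)^d}.$$
Let $G$ be a standard Gaussian vector in $\mathcal G$. It is a random Fourier series with variance one at every input. Define $q_\delta$ by
$$\mathbb P\big[\|G\|>q_\delta\big]=\delta .$$
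Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

**Theorem 1.** *For all $d,L\ge1$, $0<\epsilon\le1/4$ and $0<\delta\le1/2$,*
$$\big(1-C\sqrt{b\epsilon}\big)\frac{Tq_\delta^2}{\epsilon^2}\le N_{\rm opt}\le N_{\rm grid}\le\big(1+C\sqrt\epsilon\big)\frac{Tq_\delta^2}{\epsilon^2},$$
*where $b=12^d$ for the class $\mathcal F_L$ and $b=2$ for the class $\mathcal F_\Omega$.*

*Proof.* The lower bound is proved in Appendix C, by applying Proposition 2 below to an explicit phase-estimation ansatz. The upper bound is proved in Appendix D, by coupling the sample means to Gaussian variables. ∎

The correction terms do not depend on $L$ or $\delta$. For fixed $d$, which is the regime where the surrogates of Ref. [1] are efficient, a sufficiently small constant error therefore puts the grid protocol within one percent of optimal at every depth.

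**Proposition 1.** *Let $\delta\le1/2$ and $\Lambda=\log(T/\delta)+\frac d2\log d$. Then $c\Lambda\le q_\delta^2\le C\Lambda$. Moreover, $q_\delta^2/(2\Lambda)\to1$ as $\Lambda\to\infty$, uniformly in $d$, $L$ and $\delta$.*

The proof is in Appendix A. Ref. [1] compares surrogation with the budget $N_{\rm inference}=2T\epsilon^{-2}\log(2T/\delta)$ for predicting $T$ given inputs, and its bound leaves an overhead of order $T/\log T$. Theorem 1 and Proposition 1 give the true overhead. For fixed $\delta$, as $T\to\infty$ and $b\epsilon\to0$,
$$\frac{N_{\rm opt}}{N_{\rm inference}}\sim1+\frac{\log d}{2\log(2L+1)} .$$
With few features, a guarantee on all inputs costs nothing extra to leading order. With many features and fixed $L$, the overhead diverges. In that regime no protocol achieves the natural guess $O(T\log T/\epsilon^2)$, and the correct order is $T\log T\log\log T/\epsilon^2$. The reason is that the input space contains about $Td^{d/2}$ points, up to a factor exponential in $d$, at which the interpolation errors are nearly uncorrelated.

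***Adaptive protocols.*** The lower bound holds in greater generality. In this section, $\Omega=-\Omega$ is any finite nonempty subset of $\mathbb Z^d$. The grid $\mathcal Z$ has $2\max_{\omega\in\Omega}|\omega_i|+1$ points along axis $i$, and $T=|\mathcal Z|$. We allow any norm on a function space containing $\mathcal G$ that is invariant under translations by grid points, and define $q_\delta$ with that norm. Examples are the $L^p$ norms, norms involving derivatives, and the $\ell_1$ norm of the Fourier coefficients.

**Proposition 2.** *Let $\mathcal F$ be a class of models with outcomes $\pm1$. Let $0<r<1$, $s>0$ and $\delta+\delta'<1$. Suppose that, with probability at least $1-\delta'$, the function $sG$ is the output of a model in $\mathcal F$ and satisfies $\|sG\|_\infty\le r$. Then*
$$N_{\rm opt}\ge(1-r)^2|\Omega|\left(\frac{q_{\delta+\delta'}^2}{\epsilon^2}-\frac1{s^2}\right).$$

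*Proof.* The full argument is in Appendix B and has two steps. An inequality of Hargé [14] shows that, after any sequence of outcomes, the posterior is no more concentrated than a Gaussian determined by the queried inputs. The B-theorem of Cordero-Erausquin, Fradelizi and Maurey [15] then shows that this Gaussian is no more concentrated than the one belonging to evenly spread inputs. Both steps hold for each transcript separately, so adaptivity causes no loss. ∎

The second step adapts Bobkov's use of the B-theorem to find the position of a convex body with maximal Gaussian measure [16]. The resulting bound resembles the van Trees inequality [17], with a success probability in place of the mean squared error. It also shows that the optimality of the grid is not specific to our hard circuits or to the supremum norm.

**Theorem 2.** *Fix $\Omega$ and a norm as above.*

*(i) Consider any ansatz with outcomes $\pm1$ whose outputs lie in $\mathcal G$ and include a neighborhood of zero in $\mathcal G$. For every $\delta\in(0,1)$,*
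$$\lim_{\epsilon\to0}\epsilon^2N_{\rm opt}=\lim_{\epsilon\to0}\epsilon^2N_{\rm grid}=|\Omega|\,q_\delta^2 .$$

*(ii) Suppose instead that a query at $x$ returns $f(x)$ plus independent centered Gaussian noise of variance $\sigma^2$. For every $\epsilon>0$, every adaptive protocol with $N$ queries satisfies*
$$\inf_{f\in\mathcal G}\mathbb P\big[\|\hat f-f\|\le\epsilon\big]\le\mathbb P\Big[\sigma\sqrt{|\Omega|/N}\,\|G\|\le\epsilon\Big].$$
*The grid protocol attains equality whenever $T$ divides $N$.*

The proof is in Appendix E. Part (ii) involves no limit: one protocol is minimax for all these norms and all accuracies simultaneously.

***Conclusion.*** We have determined how far the recovery guarantee of Ref. [1] can be improved at small error. Its budget can be lowered to $Tq_\delta^2/\epsilon^2$ to leading order, and no choice of inputs, adaptive strategy or classical model lowers it further in the worst case.

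Further savings must come from outside these assumptions. One could use the trained parameters, access the circuit coherently, or exploit an ansatz with far fewer than $T$ parameters. One regime within the black-box setting also remains open. For models with exactly $L$ layers, our lower bound requires $\epsilon\ll12^{-d}$. We do not know whether the grid stays optimal for $\mathcal F_L$ at constant error as $d$ grows.

### References

[1] F. J. Schreiber, J. Eisert, and J. J. Meyer, Phys. Rev. Lett. **131**, 100803 (2023), arXiv:2206.11740.

[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Quantum **4**, 226 (2020).

[3] M. Schuld, R. Sweke, and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[4] J. Landman *et al.*, arXiv:2210.13200.

[5] P. A. Hernicht, A. Sakhnenko, C. O'Meara, G. Cortiana, and J. M. Lorenz, arXiv:2508.06131.

[6] S. R. Nair and C. Ferrie, arXiv:2506.09425 and arXiv:2604.25631.

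[7] S. Jerbi *et al.*, Nat. Commun. **15**, 5676 (2024).

[8] Y. Du, M.-H. Hsieh, and D. Tao, arXiv:2408.12199; X. Wang, Y. Du, and D. Tao, arXiv:2608.02325.

[9] C. Huerta Alderete *et al.*, Phys. Rev. Lett. **129**, 190501 (2022).

[10] F. Pukelsheim, *Optimal Design of Experiments* (Wiley, 1993).

[11] Z. Lai *et al.*, arXiv:2503.04620.

[12] S. Kuriki and H. P. Wynn, arXiv:1704.03995.

[13] A. P. Korostelev, Theory Probab. Appl. **38**, 737 (1993).

[14] G. Hargé, Probab. Theory Relat. Fields **130**, 415 (2004).

[15] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, J. Funct. Anal. **214**, 410 (2004).

[16] S. G. Bobkov, Contemp. Math. **545**, 23 (2011).

[17] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[18] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. (Cambridge University Press, 1985).

[19] O. Guédon, Mathematika **46**, 165 (1999).

[20] J. Komlós, P. Major, and G. Tusnády, Z. Wahrsch. Verw. Gebiete **32**, 111 (1975).

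## Appendix A: The Gaussian Fourier series

We begin with notation used in all appendices. Set
$$\phi_x(x')=\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{i\omega\cdot(x'-x)}.$$
Then $\langle g,\phi_x\rangle=g(x)$ for $g\in\mathcal G$, and $\langle\phi_x,\phi_x\rangle=1$. The characters $e^{i\omega\cdot x}$ with $\omega\in\Omega$ are orthogonal on every translate of the grid. Hence, for every $x$,
$$\frac1T\sum_{z\in\mathcal Z}\phi_{x+z}\phi_{x+z}^{\mathsf T}=\frac{\mathbb I}{|\Omega|}.\tag{A1}$$

We will need to vary the failure probability slightly. For a log-concave probability measure $\mu$, a symmetric convex body $K$ and $t\ge1$, one has $1-\mu(tK)\le(1-\mu(K))^{(t+1)/2}$ [19]. Since $\frac72\log\frac43>1$, it follows that
$$q_{\delta_2}\le\Big(1+7\log\frac{\delta_1}{\delta_2}\Big)q_{\delta_1}\qquad\text{for }0<\delta_2\le\delta_1\le\tfrac34.\tag{A2}$$

In the rest of this appendix, $\Omega=\{-L,\dots,L\}^d$ and $n=2L+1$. The arguments use standard methods for random Fourier series [18], keeping track of the dimension.

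**Lemma 1.** *For $0<\eta<1$ there is a set $\mathcal N_\eta$ of at most $(2d/\eta)^dT$ inputs such that $(1-\eta)\|g\|_\infty\le\max_{x\in\mathcal N_\eta}|g(x)|$ for all $g\in\mathcal G$.*

*Proof.* Bernstein's inequality gives $\|\partial_ig\|_\infty\le L\|g\|_\infty$. Take $\lceil\pi dL/\eta\rceil\le2dn/\eta$ equispaced points per axis. Every input is then within $\ell_1$ distance $\eta/L$ of one of the resulting points. ∎

*Proof of Proposition 1.* The covariance of $G(x)$ and $G(x+u)$ is
$$\rho(u)=\prod_{i=1}^dD(u_i),\qquad D(v)=\frac1n\sum_{|\omega|\le L}\cos\omega v=\frac{\sin(nv/2)}{n\sin(v/2)}.$$
Fix $\eta\in(0,1)$. We have $d\le\Lambda$ always, and $d=o(\Lambda)$ uniformly as $\Lambda\to\infty$.

*Upper bound.* The increment $G(x+u)-G(x)$ has variance $2-2\rho(u)\le n^2\|u\|_2^2/12$. Take a coarse grid with $\lceil n\sqrt d/\eta\rceil$ points per axis. It has at most $(2\sqrt d/\eta)^dT$ points, and every input lies within Euclidean distance $\pi\eta/n$ of one of them.

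Each value of $G$ on $\mathcal N_\eta$ is thus a value on the coarse grid plus an increment of variance at most $\eta^2$. Apply a Gaussian union bound to each of these two families, with failure probability $\delta/2$. Lemma 1 gives
$$(1-\eta)q_\delta\le\sqrt{2\Lambda+O_\eta(d)}+\eta\sqrt{4\Lambda+O_\eta(d)}.$$
This proves $q_\delta^2\le C\Lambda$. Letting $\Lambda\to\infty$ and then $\eta\to0$ gives $\limsup q_\delta^2/(2\Lambda)\le1$.

*Lower bound.* For $|v|\le\pi$, put $t=n|v|/\pi$. If $t\ge2$, then $|D(v)|\le1/t$. If $t\le2$, the inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le D(v)\le1-4t^2/27$. In both cases $D(v)^2\le(1+t^2/7)^{-1}$, so
$$\int_{-\pi}^{\pi}D(v)^{2d}\frac{\mathrm dv}{2\pi}\le\frac1{2n}\int_{\mathbb R}\frac{\mathrm dt}{1+d\,t^2/7}\le\frac5{n\sqrt d}.$$
By Markov's inequality, the set $\{u:|\rho(u)|>\eta\}$ has normalized volume at most $(5/\eta^2)^d/(Td^{d/2})$.

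Choose a maximal set of inputs whose pairwise correlations are at most $\eta$ in absolute value, and let $Q$ be its size. The translates of $\{|\rho|>\eta\}$ by these inputs cover the torus. Therefore
$$\log(Q/\delta)\ge\Lambda-O_\eta(d).$$
By Slepian's inequality, $\|G\|_\infty$ stochastically dominates $\sqrt\eta Z_0+\sqrt{1-\eta}\max_{1\le i\le Q}Z_i$, where the $Z_i$ are independent standard Gaussians. For large $\Lambda$, define $t_0$ by $\mathbb P[Z_1>t_0]=2\delta/Q$. Then $t_0^2\sim2\log(Q/\delta)$, and
$$\mathbb P\big[\|G\|_\infty>\sqrt{1-\eta}\,t_0-2\big]\ge\mathbb P[Z_0\ge-2]\,(1-e^{-2\delta})>\delta .$$
Letting $\Lambda\to\infty$ and then $\eta\to0$ gives $\liminf q_\delta^2/(2\Lambda)\ge1$.

Finally, $q_\delta$ is at least the median of $|Z_1|$, which exceeds $2/3$. Together with the limit, this gives $q_\delta^2\ge c\Lambda$ for all parameters. ∎

## Appendix B: Lower bound for adaptive protocols

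For a positive definite operator $J$ on a Euclidean space, let $\gamma_J$ be the centered Gaussian measure with covariance $J^{-1}$, and let $\gamma=\gamma_{\mathbb I}$. We rely on two published results.

**Theorem 3 (Special case of Hargé's inequality [14]).** *Let $A$ be a convex body with $\int_Av\,\mathrm d\gamma_J(v)=0$. Every integrable convex function $h$ satisfies*
$$\int_Ah\,\mathrm d\gamma_J\le\gamma_J(A)\int h\,\mathrm d\gamma_J .$$

**Theorem 4 (B-theorem [15]).** *Let $K$ be a symmetric convex body and $H$ a real diagonal matrix. Then $t\mapsto\log\gamma(e^{tH}K)$ is concave.*

By rotation invariance, Theorem 4 holds for every symmetric $H$. Our first lemma compares a posterior with a Gaussian.

**Lemma 2.** *Let $p$ be a positive probability density such that $\log p(g)+\frac12\langle g,Jg\rangle$ is convex. Every compact convex set $A$ satisfies*
$$\int_Ap\le\gamma_J\big(\tfrac12(A-A)\big).$$

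*Proof.* We may assume that $A$ has nonempty interior. The function $a\mapsto\gamma_J(A-a)$ is smooth and positive, and it vanishes at infinity. At a maximizer $a$, its gradient is zero, which means that $\int_{A-a}v\,\mathrm d\gamma_J(v)=0$.

The density $h$ of $p(a+v)\,\mathrm dv$ with respect to $\gamma_J$ is log-convex and hence convex. Its integral is one. Theorem 3 gives
$$\int_Ap=\int_{A-a}h\,\mathrm d\gamma_J\le\gamma_J(A-a).$$
The sets $A-a$ and $a-A$ have the same Gaussian measure. By log-concavity of $\gamma_J$, their Minkowski average $\frac12(A-A)$ has at least that measure. ∎

The second lemma compares different choices of inputs.

**Lemma 3.** *Let $K$ be a symmetric convex body invariant under a finite group $\Gamma$ of orthogonal maps. Suppose that $J$ is positive definite and that $|\Gamma|^{-1}\sum_{V\in\Gamma}VJV^{\mathsf T}=\lambda\mathbb I$. Then $\gamma_J(K)\le\gamma(\sqrt\lambda K)$.*

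*Proof.* After replacing $J$ by $J/\lambda$ and $K$ by $\sqrt\lambda K$, we may take $\lambda=1$. Put $H=\frac12\log J$ and
$$\psi(t)=\log\gamma(e^{tH}K)=t\operatorname{tr}H+\log\int_Ke^{-|e^{tH}v|^2/2}\,\mathrm dv+\text{const}.$$
We must show $\psi(1)\le\psi(0)$. By Theorem 4, it suffices to show $\psi'(0)\le0$. Differentiation gives
$$\psi'(0)=\operatorname{tr}\big[H(\mathbb I-\Sigma)\big],\qquad\Sigma=\frac1{\gamma(K)}\int_Kvv^{\mathsf T}\,\mathrm d\gamma(v).$$
Theorem 3, applied to squares of linear functions, gives $\Sigma\preceq\mathbb I$. Since $\log J\preceq J-\mathbb I$, we obtain
$$2\psi'(0)\le\operatorname{tr}\big[(J-\mathbb I)(\mathbb I-\Sigma)\big].$$
The operator $\Sigma$ commutes with $\Gamma$. We can therefore replace $J$ in this trace by its group average $\mathbb I$, so the trace vanishes. ∎

*Proof of Proposition 2.* A Gaussian prior occasionally produces functions that are not outputs of the model. We first extend the measurement statistics to such functions. Let $\chi:\mathbb R\to(-1,1)$ be odd, with
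$$\chi(u)=\begin{cases}u,&0\le u\le r,\\ \tanh\!\big(\operatorname{artanh}r+\frac{u-r}{1-r^2}\big),&u\ge r.\end{cases}$$
This function is continuously differentiable. The second derivative of $-\log(1\pm\chi(u))$ is $(1\pm u)^{-2}$ for $|u|<r$. For $|u|>r$, it is $(1-\chi(u)^2)/(1-r^2)^2$. Both are at most $\kappa=(1-r)^{-2}$. Thus
$$u\mapsto\log(1\pm\chi(u))+\tfrac\kappa2u^2\quad\text{is convex on }\mathbb R.\tag{B1}$$

Take a protocol with $N$ shots that meets Definition 1. Draw $g=sG$, and answer a query at $x$ with $y=\pm1$ with probability $(1+y\chi(g(x)))/2$. With probability at least $1-\delta'$, these are exactly the statistics of a model in $\mathcal F$ with output $g$. The protocol therefore achieves $\|\hat f-g\|\le\epsilon$ with probability at least $1-\delta-\delta'$.

Now condition on its private randomness and on all outcomes $y_1,\dots,y_N$. This fixes the inputs $x_1,\dots,x_N$ and the output $\hat f$. The posterior density of $g$ is
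$$p(g)\propto e^{-\langle g,g\rangle/(2s^2)}\prod_{t=1}^N\big(1+y_t\chi(\langle g,\phi_{x_t}\rangle)\big).$$
By (B1), it satisfies the hypothesis of Lemma 2 with
$$J=s^{-2}\mathbb I+\kappa\sum_{t=1}^N\phi_{x_t}\phi_{x_t}^{\mathsf T}.$$

Let $K$ be the unit ball of the norm in $\mathcal G$. The success set $A=\{g\in\mathcal G:\|g-\hat f\|\le\epsilon\}$ is compact and convex. The triangle inequality gives $\frac12(A-A)\subseteq\epsilon K$, even if $\hat f\notin\mathcal G$. By Lemma 2, the conditional success probability is at most $\gamma_J(\epsilon K)$.

Translations by grid points act orthogonally on $\mathcal G$ and preserve $K$. By (A1), the average of $J$ over this group is $\lambda\mathbb I$, where
$$\lambda=s^{-2}+\kappa N/|\Omega|.$$
Lemma 3 bounds the conditional success probability by $\mathbb P[\|G\|\le\epsilon\sqrt\lambda]$. This bound is the same for every transcript, so it is at least $1-\delta-\delta'$. Hence $\epsilon^2\lambda\ge q_{\delta+\delta'}^2$, and solving for $N$ proves the claim. ∎

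## Appendix C: Hard re-uploading models

We return to $\Omega=\{-L,\dots,L\}^d$. To apply Proposition 2, we need circuits that realize a Gaussian Fourier series with sufficiently large amplitude. We use phase estimation followed by a trainable lookup table.

Let $L'\ge L$, and let $(a_0,\dots,a_{L'})$ be a unit vector with positive entries. For each feature, prepare a register of dimension $2L'+1$ in the state $\sum_ka_k|k\rangle$. Controlled on $k$, put the corresponding data qubit in $|-\rangle$ during the first $k$ encoding layers and in $|+\rangle$ during the remaining $L'-k$. Then return it to $|0\rangle$. Up to a global phase, the register is now in the state $\sum_ka_ke^{ikx_i}|k\rangle$.

After an inverse Fourier transform on each register, the basis states are labeled by the grid $\mathcal Z'$ with $2L'+1$ points per axis. The label $z$ has probability $\prod_iw(x_i-z_i)$, where
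$$w(u)=\frac1{2L'+1}\sum_{|\omega|\le L'}\alpha_\omega e^{i\omega u},\qquad\alpha_\omega=\sum_{k=0}^{L'-|\omega|}a_ka_{k+|\omega|}.$$
Controlled on $z$, apply $R_Y(\theta_z)$ to a fresh qubit, and measure its Pauli $Z$ operator. This is an $L'$-layer model with outcomes $\pm1$ and output
$$f_\theta(x)=\sum_{z\in\mathcal Z'}\cos\theta_z\prod_{i=1}^dw(x_i-z_i).\tag{C1}$$

Given $g\in\mathcal G$, define $\tilde g\in\mathcal G$ by dividing the coefficient at each frequency $\omega$ by $\prod_i\alpha_{\omega_i}$. Suppose that $|\tilde g|\le r<1$ on $\mathcal Z'$. We can then choose $\cos\theta_z=\tilde g(z)$, and orthogonality of characters on $\mathcal Z'$ gives $f_\theta=g$. Since (C1) is a convex combination, we also have $\|g\|_\infty\le r$.

For $g=sG$, every value $\tilde g(z)$ is a centered Gaussian with variance $s^2\beta^d$, where
$$\beta=\frac1{2L+1}\sum_{|\omega|\le L}\alpha_\omega^{-2}.$$
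When $L'=L$, uniform amplitudes would make $\beta$ grow with $L$, because they suppress the highest frequencies. We avoid this by moving weight toward $k=0$ and $k=L$.

**Lemma 4.** *The amplitudes can be chosen so that $\beta^d\le b^2$, with $b=12^d$ if $L'=L$ and $b=2$ if $L'=2dL$.*

*Proof.* For $L'=2dL$, uniform amplitudes give $\alpha_\omega\ge1-1/(2d)$ whenever $|\omega|\le L$. Thus $\beta^d\le(1-1/(2d))^{-2d}\le4$.

For $L'=L$, set
$$v_k=(k+1)^{1/4}-k^{1/4},\qquad a_k^2=\frac{v_k+v_{L-k}}{2(L+1)^{1/4}}.$$
These amplitudes are normalized and satisfy $a_k=a_{L-k}$. We also have $v_k\ge\frac14(k+1)^{-3/4}$. With $j=L+1-|\omega|$, it follows that
$$\alpha_\omega=\sum_{k=0}^{j-1}a_ka_{j-1-k}\ge\frac18\Big(\frac j{L+1}\Big)^{1/4}.$$
Using $\sum_{j=1}^{L+1}j^{-1/2}\le2\sqrt{L+1}-1$, we conclude that
$$\beta\le\frac{128}{2L+1}\sum_{j=1}^{L+1}\sqrt{\frac{L+1}j}\le128<12^2.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Take $L'=L$ for $\mathcal F_L$ and $L'=2dL$ for $\mathcal F_\Omega$. It suffices to consider the subclass of models (C1) whose output lies in $\mathcal G$. In both cases $|\mathcal Z'|\le(2d)^dT$, so $\log(|\mathcal Z'|/\delta)\le2\Lambda$.

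Put $r=\sqrt{b\epsilon}$. We may assume $r\le1/2$, since the claim is otherwise trivial for $C\ge2$. Choose
$$\delta'=r\delta,\qquad\frac1{s^2}=\frac{2b^2}{r^2}\log\frac{2|\mathcal Z'|}{\delta'}.$$
For $g=sG$, Lemma 4 and a union bound show that $|\tilde g|\le r$ on $\mathcal Z'$ with probability at least $1-\delta'$. Proposition 2 therefore applies.

By (A2), $q_{\delta+\delta'}\ge q_\delta/(1+7r)$. By Proposition 1,
$$\frac{\epsilon^2}{s^2}\le2r^2\Big(2\Lambda+\log\frac2r\Big)\le Crq_\delta^2.$$
Inserting both estimates into Proposition 2 gives $N_{\rm opt}\ge(1-Cr)Tq_\delta^2/\epsilon^2$. ∎

## Appendix D: Recovery guarantee for the grid protocol

To reach the exact quantile $q_\delta$, we use the following coupling.

**Theorem 5 (Komlós, Major and Tusnády [20]).** *The empirical distribution function $F_m$ of $m$ independent uniform variables on $[0,1]$ can be coupled to a Brownian bridge $B$ so that, for all $u\ge0$,*
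$$\mathbb P\Big[\sup_t\big|m(F_m(t)-t)-\sqrt m\,B(t)\big|>C\log m+u\Big]\le Ce^{-cu}.$$

**Lemma 5.** *Let $\hat y$ be the mean of $m\ge2$ independent copies of a variable $y\in[-1,1]$. On a suitable probability space,*
$$\hat y-\mathbb Ey=\frac X{\sqrt m}+\frac Rm,$$
*where $X$ is a centered Gaussian of variance at most one, and $\mathbb Ee^{tR}\le e^{Ct^2\log^2m}$ for $|t|\le c$.*

*Proof.* Let $F$ be the distribution function of $y$, and generate the samples from uniform variables by the quantile transform. Then
$$\hat y-\mathbb Ey=-\int_{-1}^1\big(F_m(F(v))-F(v)\big)\,\mathrm dv.$$
Set $X=-\int_{-1}^1B(F(v))\,\mathrm dv$. Each $B(t)$ has standard deviation at most $1/2$, so $X$ has variance at most one. The remainder $R$ is centered, and $|R|$ is at most twice the supremum in Theorem 5.

Write $R=R'+R''$, where $R'$ is $R$ clipped at $\pm2C\log m$. Then $R''$ has exponential tails with absolute constants. After centering both parts, Hoeffding's lemma bounds the moment generating function of the first by $e^{Ct^2\log^2m}$. That of the second is at most $e^{Ct^2}$ for $|t|\le c$. The Cauchy–Schwarz inequality combines the two bounds. ∎

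Apply Lemma 5 independently at every grid point, with $m$ shots each. By (A1), the least-squares error for a general frequency set is
$$\hat f-f=\frac{|\Omega|}T\sum_{z\in\mathcal Z}\Big(\frac{X_z}{\sqrt m}+\frac{R_z}m\Big)\phi_z.\tag{D1}$$
Its Gaussian part has covariance at most $\frac{|\Omega|}{Tm}\mathbb I$. By Anderson's inequality, decreasing the covariance of a centered Gaussian cannot decrease the measure of a symmetric convex set. The norm of the Gaussian part is therefore stochastically dominated by $\sqrt{|\Omega|/(Tm)}\,\|G\|$.

*Proof of the upper bound in Theorem 1.* Here $|\Omega|=T$. Put $\tau=\sqrt\epsilon\le1/2$, and let $m\ge q_\delta^2/\epsilon^2$, which implies $m\ge2$. Except with probability $(1-\tau)\delta$, the Gaussian part of (D1) has norm at most
$$\frac{q_{(1-\tau)\delta}}{\sqrt m}\le(1+14\tau)\frac{q_\delta}{\sqrt m},$$
where we used (A2).

For the remainder, (A1) gives $\sum_z\phi_z(x)^2=1$ at every $x$. Lemma 5 and a Chernoff bound yield
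$$\mathbb P\Big[\Big|\sum_zR_z\phi_z(x)\Big|>C(\sqrt u\log m+u)\Big]\le2e^{-u}.$$
Take a union bound over the set $\mathcal N_{1/2}$ of Lemma 1, with
$$u=\log\frac{2(4d)^dT}{\tau\delta}\le3\Lambda+\log\frac2\tau\le Cq_\delta^2\log\frac1\epsilon .$$
This adds failure probability at most $\tau\delta$. Thus, with probability at least $1-\delta$,
$$\|\hat f-f\|_\infty\le\frac{q_\delta}{\sqrt m}\left(1+14\tau+C\sqrt{\log\tfrac1\epsilon}\,\frac{\log m}{\sqrt m}+C\frac{q_\delta}{\sqrt m}\log\tfrac1\epsilon\right).$$
We have $q_\delta/\sqrt m\le\epsilon$. Since $q_\delta>2/3$, we also have $(\log m)/\sqrt m\le Cm^{-1/3}\le C\epsilon^{2/3}$. The bracket is therefore at most $1+C\sqrt\epsilon$, and
$$m=\big\lceil(1+C\sqrt\epsilon)^2q_\delta^2/\epsilon^2\big\rceil$$
shots per grid point suffice. Multiplying by $T$ and enlarging $C$ to absorb the square and the rounding completes the proof. ∎

## Appendix E: Other ansätze, norms and noise

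*Proof of Theorem 2(i).* Fix $r\in(0,1)$ and $0<\delta'<1-\delta$. The outputs of the ansatz include a neighborhood of zero, so the hypothesis of Proposition 2 holds for some $s>0$ independent of $\epsilon$. Hence
$$\liminf_{\epsilon\to0}\epsilon^2N_{\rm opt}\ge(1-r)^2|\Omega|\,q_{\delta+\delta'}^2 .$$
The distribution function of $\|G\|$ is continuous and strictly increasing on $(0,\infty)$, so $q_\delta$ is continuous in $\delta$. We may therefore let $r$ and $\delta'$ tend to zero.

For the upper bound, $\Omega$ and the norm are fixed. By Lemma 5, the remainder in (D1) has expected norm $O((\log m)/m)=o(m^{-1/2})$, uniformly over the ansatz. The bound on the Gaussian part then gives $\limsup_{\epsilon\to0}\epsilon^2N_{\rm grid}\le|\Omega|q_\delta^2$. Since $N_{\rm opt}\le N_{\rm grid}$, both limits follow. ∎

*Proof of Theorem 2(ii).* Draw $f=sG$. After any transcript, the posterior is Gaussian with inverse covariance
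$$J=s^{-2}\mathbb I+\sigma^{-2}\sum_{t=1}^N\phi_{x_t}\phi_{x_t}^{\mathsf T}.$$
As in Appendix B, Lemmas 2 and 3 bound the average success probability by
$$\mathbb P\Big[\|G\|\le\epsilon\sqrt{s^{-2}+N/(\sigma^2|\Omega|)}\Big].$$
The worst-case success probability is at most this average, and letting $s\to\infty$ proves the inequality. If $T$ divides $N$, then (A1) shows that the error of the grid protocol has exactly the law of $\sigma\sqrt{|\Omega|/N}\,G$ for every $f$. This gives equality. ∎
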